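# INDIVISIBLE CALLS CAN DESTROY PURE EQUILIBRIA UNDER STRATEGIC PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Price competition among inference providers has a simple equilibrium when computation is divisible, but users buy whole calls. We ask whether a pure equilibrium survives when each call is a small part of the purchase. We consider $m\ge2$ independent providers with zero serving costs and a buyer with a hard budget. Each provider has a smooth capability curve $f$ for which $xf'(x)$ has a nondegenerate peak. For every sufficiently small call size $h$, no pure equilibrium exists. Every price profile admits a deviation that gains a budget share of order at least $h^{m/(m+1)}$, which is the price of a diverging number of calls. With two providers, the smallest achievable deviation gap is governed by the continued fraction of the continuous equilibrium price ratio. It has order $h^{1/2}$ for rational ratios and equals $h^{4/7+o(1)}$ for almost every ratio. With three or more providers and rational ratios, it has order $h^{2/3}$. Mixed equilibria exist for small $h$, and all of them converge to the continuous equilibrium.

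## 1 INTRODUCTION

Repeated sampling with a verifier turns an inference budget into accuracy (Chen et al., 2021; Brown et al., 2024). Anonymous (2026) studies what happens when competing providers choose the prices of those samples. With divisible computation, each provider sells a quantity that maximizes $xf_j'(x)$, where $f_j$ is its negative log failure probability. As a result, a better model can lower the user's accuracy.

That theory concerns continuous quantities, while the accompanying experiments concern integer calls. The experiments search for prices whose largest profitable deviation is at most 1% of the budget. The paper proves that rounding costs the buyer little at fixed prices. It does not determine whether the integer game has an equilibrium, or how small the deviation gap can be. One might expect the gap to be at most the price of a few calls.

We show that it is much larger. The buyer is nearly indifferent among many allocations close to the budget boundary, so the choice among them depends on how much money each leaves unspent. A provider controls these remainders through small changes in its own price, and can use them to move many calls away from its competitors. The size of this effect depends on how well the prices can be approximated by multiples of a common unit.

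Our results assume zero serving costs, a hard budget, and the regular curves defined in Section 2. First, we prove that pure equilibria fail to exist for all sufficiently small call sizes. Second, we derive the rates in Table 1. Two identical providers that would sell $n$ calls each have smallest gap $(1+o(1))/(2\sqrt n)$, whatever the shape of their curve. Third, we prove that mixed equilibria exist for small call sizes and preserve the accuracy reversal of Anonymous (2026).

**Table 1:** Smallest deviation gap over all price profiles as the call size $h$ tends to zero.

| Providers | Continuous equilibrium price ratios | Smallest gap |
|---|---|---|
| $m\ge2$ | arbitrary | $\Omega(h^{m/(m+1)})$ |
| $m=2$ | arbitrary | between $\Omega(h^{5/8})$ and $O(h^{1/2})$, both exponents sharp |
| $m=2$ | rational | $\Theta(h^{1/2})$ |
| $m=2$ | quadratic irrational | $\Theta(h^{4/7})$ |
| $m=2$ | almost every | $h^{4/7+o(1)}$ |
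| $m\ge3$ | rational | $\Theta(h^{2/3})$ |
| $m\ge3$ | almost every | at most $h^{(m-1)/m-o(1)}$ |

## 2 PROBLEM FORMULATION

**Capability Curves.** We use the model of Anonymous (2026). Buying computation $x_j$ from each of $m\ge2$ independent providers gives success probability $U(x)=1-e^{-f(x)}$, where $f(x)=\sum_jf_j(x_j)$. Write $H_j(x)=xf_j'(x)$. A market is *regular* if, for every $j$:

- $f_j\in C^3[0,\infty)$, $f_j(0)=0$, $f_j'>0$, $f_j''<0$, and $f_j'(x)\to0$ as $x\to\infty$;
- $H_j$ has a unique maximizer $z_j$, with $H_j''(z_j)<0$ and $\limsup_{x\to\infty}H_j(x)<M_j:=H_j(z_j)$.

The latent-rate family of that paper is regular:

$$f_j(x)=\frac{\alpha x}{\tau+x}+\kappa\log\Big(1+\frac x\tau\Big),\qquad \alpha>\kappa>0,\ \tau>0,\qquad z_j=\tau\frac{\alpha+\kappa}{\alpha-\kappa}.\tag{1}$$

**Buyer and Providers.** We normalize the budget to one. At prices $p\in(0,\infty)^m$, continuous demand $x(p)$ maximizes $f$ over $x\ge0$ with $p\cdot x\le1$. Its multiplier is $\mu(p)$, and provider $j$ earns $R_j(p)=p_jx_j(p)$. By Theorem 1 of Anonymous (2026), a regular market has a unique pure equilibrium. Its quantities are $z$, and its multiplier, prices and revenues are

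$$\mu^*=\sum_lM_l,\qquad p_j^*=\frac{f_j'(z_j)}{\mu^*},\qquad s_j=\frac{M_j}{\mu^*}.\tag{2}$$

**Indivisible Calls.** One call supplies $h$ units of computation, so (2) prescribes $z_j/h$ calls. Integer demand $x^h(p)$ maximizes $f$ over the affordable points of $h\mathbb Z_+^m$. Ties are broken by any fixed order that does not depend on prices. The number of calls is not capped. Let $R_j^h(p)=p_jx_j^h(p)$, and define

$$W_j(p)=\sup_{q>0}R_j^h(q,p_{-j}),\qquad \mathrm{Gap}_h(p)=\max_j\,[W_j(p)-R_j^h(p)],\qquad \varepsilon(h)=\inf_p\mathrm{Gap}_h(p).\tag{3}$$

Pure equilibria are the profiles with zero gap. Since revenues sum to at most one,

$$m\,\mathrm{Gap}_h(p)\ge\sum_jW_j(p)-1.\tag{4}$$

**Conventions.** In Section 3 and the appendices, the market is regular and $h$ is sufficiently small. Positive constants $c,C$ depend only on the market and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants. By the implicit function theorem, $x(p)$ and $\mu(p)$ are positive and $C^2$ near $p^*$. We fix a small closed ball $N$ of radius $\rho_0\le1$ about $p^*$ such that this holds, and prices are positive, on the closed ball of radius $2\rho_0$.

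## 3 EQUILIBRIUM ANALYSIS

### 3.1 Nonexistence of Pure Equilibria

For a nonzero integer vector $\xi$, let $\Delta_p(\xi)$ be its distance from the line $\mathbb Rp$. With $h/0=\infty$, define

$$D_h(p)=\max_{\xi\in\mathbb Z^m\setminus\{0\}}\ \min\Big\{\sqrt{h/|\xi|},\ h/\Delta_p(\xi)\Big\}.\tag{5}$$

Each $\xi$ divides the lattice into layers $\xi\cdot x\in h\mathbb Z$. The quantity $D_h(p)$ is large when some widely spaced layers are nearly parallel to the budget boundary.

**Theorem 1** (Nonexistence)**.** *In a regular market with sufficiently small $h$, every price profile satisfies $\mathrm{Gap}_h(p)\ge ch^{m/(m+1)}$, so no pure equilibrium exists. More precisely, $\mathrm{Gap}_h(p)\ge c$ outside $N$, and*

$$\mathrm{Gap}_h(p)\ge c\,\big(|p-p^*|^2+D_h(p)\big)\qquad(p\in N).\tag{6}$$

*In a fixed neighborhood of $p^*$,*

$$\mathrm{Gap}_h(p)\le C|p-p^*|^2+CD_h(p)+\max_j\sup_{q:\,(q,p_{-j})\in N}\big\{CD_h(q,p_{-j})-c|q-p_j^*|^2\big\}.\tag{7}$$

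*Proof.* We use Lemmas 6–8 from Appendices A and B. Outside $N$, the deviations to $p_j^*$ give $\sum_jW_j(p)\ge1+c-C\sqrt h$ by Lemma 6(a,c). Now apply (4).

Let $p\in N$. By Lemma 8, every provider can earn at least $R_j(p)-Ch$, and some provider can earn at least $R_j(p)+cD_h(p)$. Continuous revenues sum to one, so

$$m\,\mathrm{Gap}_h(p)\ge cD_h(p)-Ch.$$

Applying the first part of Lemma 8 at $(p_j^*,p_{-j})$ and then Lemma 6(a) gives

$$m\,\mathrm{Gap}_h(p)\ge c|p-p^*|^2-Ch.$$

Lemma 7 gives $D_h(p)\ge ch^{m/(m+1)}\gg h$. Averaging the two inequalities proves (6) and the first claim.

For (7), Lemmas 6(b) and 7 show that current revenue is at least $s_j-C|p-p^*|^2-CD_h(p)$. They also bound the revenue from a deviation within $N$ by

$$s_j+C|p-p^*|^2-c|q-p_j^*|^2+CD_h(q,p_{-j}).$$

A deviation that leaves $N$ earns less than $s_j$ by Lemma 6(d). □

The deviations in Lemma 8 change a price by only $O(h)$, and their analysis does not use separability. Consider any $C^3$ joint capability $f$ with positive gradient and negative definite Hessian. The bound $\mathrm{Gap}_h\ge ch^{m/(m+1)}$ then holds for small $h$ on every compact set of prices at which all continuous demands are positive. Correlation between the models' task difficulties therefore does not remove the obstruction at such prices.

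### 3.2 Two Providers

Let $\theta=p_1^*/p_2^*$, and write $\|\cdot\|$ for distance to the nearest integer. Define

$$b(h)=\min\{b\in\mathbb Z_{\ge1}:\|b\theta\|^4\le hb^3\}.\tag{8}$$

Moving the price ratio to a fraction $a/b$ costs a provider revenue of order at most $|\theta-a/b|^2$. It also permits a gain of order $\sqrt{h/b}$. Up to constants, (8) identifies the first denominator at which the gain covers this cost.

For irrational $\theta$ with convergents $a_k/b_k$, the irrationality exponent is $\omega=1+\limsup_k\log b_{k+1}/\log b_k$.

**Theorem 2** (Duopoly rates)**.** *In a regular market with $m=2$ and sufficiently small $h$,*

$$c\sqrt{h/b(ch)}\ \le\ \varepsilon(h)\ \le\ \mathrm{Gap}_h(p^*)\ \le\ C\sqrt{h/b(Ch)}.\tag{9}$$

*In particular, $ch^{5/8}\le\varepsilon(h)\le Ch^{1/2}$. Moreover:*

*(a) If $\theta$ is rational, then $\varepsilon(h)\asymp h^{1/2}$. If $f_1=f_2$, then $\varepsilon(h)\sim\frac12\sqrt{h/z_1}$.*

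*(b) If $\theta$ is irrational with bounded partial quotients, then $\varepsilon(h)\asymp h^{4/7}$.*

*(c) If $\theta$ is irrational, then*

$$\liminf_{h\downarrow0}\frac{\log\varepsilon(h)}{\log h}=\frac{2\omega}{4\omega-1},\qquad \limsup_{h\downarrow0}\frac{\log\varepsilon(h)}{\log h}=\frac{5\omega-2}{8\omega-2}.\tag{10}$$

*For $\omega=\infty$, these values are $1/2$ and $5/8$.*

*Proof.* For the lower bound, fix a small $\eta>0$. Put $b=b(\eta h)$ and $T=\sqrt{h/b}$, and let $a$ be an integer nearest to $b\theta$. Then $|\theta-a/b|^2\le\sqrt\eta\,T$. Dirichlet's theorem gives $b\le(\eta h)^{-1/4}$, so $T\ge\eta^{1/8}h^{5/8}\gg h$.

If $|p-p^*|^2\ge\sqrt\eta\,T$, Theorem 1 gives $\mathrm{Gap}_h(p)\ge c\sqrt\eta\,T$. Otherwise, fix $j$ and change $p_j$ to obtain a profile $\bar p$ with ratio $a/b$. Then $|\bar p-p^*|^2\le C\sqrt\eta\,T$, and $\bar p=\pi(a,b)$ with $\pi\asymp1/b$. Lemmas 9 and 6(b) give

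$$W_j(p)=W_j(\bar p)\ge s_j+(c-C\sqrt\eta)\,T-Ch.$$

This holds for both providers. For small $\eta$, (4) proves the lower bound.

For the upper bound, apply (7) at $p^*$. It suffices to bound $D=D_h(p')$ for those $p'\in N$ with $|p'-p^*|^2\le CD$. Let $\xi=(a,b)$ attain (5) at $p'$. Since $D\ge ch^{2/3}$,

$$|a-b\,p_1'/p_2'|\le Ch/D\le C\sqrt D.$$

Thus $b\ne0$, and we may take $b\ge1$. It follows that $|\theta-a/b|\le C\sqrt D$. Since $D^2\le h/b$, we obtain $\|b\theta\|^4\le Chb^3$. Hence $b\ge b(Ch)$ and $D\le\sqrt{h/b(Ch)}$.

For rational $\theta$, $b(h)$ is bounded, which gives the order in (a). Appendix C.2 computes the constant for identical providers. Appendix C.3 evaluates $b(h)$ for irrational $\theta$ and proves (b) and (c). □

Almost every $\theta$ has $\omega=2$, as does every algebraic irrational (Roth, 1955). Both limits in (10) then equal $4/7$. Every ratio occurs within (1), because providers with equal $\alpha$ and $\kappa$ have $\theta=\tau_2/\tau_1$. A speed ratio of $2$ gives a gap of order $h^{1/2}$, while a speed ratio of $\sqrt2$ gives order $h^{4/7}$.

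### 3.3 Three or More Providers

A duopolist can choose the direction of the price vector by itself. With three providers, the ratio of two competitors' prices is beyond a deviator's control, and this permits smaller gaps.

**Theorem 3** (Oligopoly rates)**.** *Consider a regular market with $m\ge3$, as $h\downarrow0$.*

*(a) If all ratios $p_i^*/p_l^*$ are rational, then $\varepsilon(h)\asymp h^{2/3}$. This includes identical providers.*

*(b) If the direction of $p^*$ lies outside a fixed set of measure zero, then $\varepsilon(h)\le h^{(m-1)/m-o(1)}$.*

*Proof.* (a) Fix an integer vector parallel to $p^*$ and use it in (5). For $p\in N$ and $\rho=|p-p^*|$, (6) gives

$$\mathrm{Gap}_h(p)\ge c\big(\rho^2+\min\{\sqrt h,\,h/\rho\}\big)\ge ch^{2/3}.$$

For the upper bound, set $p_l=p_l^*(1+lh^{1/3})$. By (7), it suffices to show $D_h(p')\le Kh^{2/3}$ for a large constant $K$ and every $p'=(q,p_{-j})\in N$. If this fails, some nonzero integer vector satisfies

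$$|\xi|<K^{-2}h^{-1/3},\qquad \Delta_{p'}(\xi)<K^{-1}h^{1/3}.$$

Choose distinct $i,l\ne j$, and put $t=p_i/p_l$ and $t^*=p_i^*/p_l^*$. Then $|t-t^*|\asymp h^{1/3}$ and $|\xi_i-t\xi_l|\le Ch^{1/3}/K$. Therefore

$$|\xi_i-t^*\xi_l|\le Ch^{1/3}+C/K^2.$$

Since $t^*$ is a fixed rational, this forces $\xi_i=t^*\xi_l$. Then $|\xi_l|\,|t-t^*|\le Ch^{1/3}/K$, which forces $\xi_l=0$. But a nonzero integer vector with a zero coordinate has $\Delta_{p'}(\xi)\ge c$, a contradiction.

(b) By the Borel–Cantelli lemma, almost every direction of $p^*$ has the following property. For each $j$ and each $\nu>1/(m-2)$, all nonzero $\zeta\in\mathbb Z^{m-1}$ satisfy

$$\operatorname{dist}(\zeta,\mathbb Rp_{-j}^*)\ge c_\nu|\zeta|^{-\nu}.$$

Let $\xi$ attain $D=D_h(p')$ at $p'=(q,p_{-j}^*)\in N$. Since $\Delta_{p'}(\xi)\le h/D\to0$, we have $\xi_{-j}\ne0$. Taking $\zeta=\xi_{-j}$ gives $h/D\ge c_\nu(h/D^2)^{-\nu}$, or $D\le C_\nu h^{(1+\nu)/(1+2\nu)}$. Apply (7) at $p^*$ and let $\nu\downarrow1/(m-2)$. □

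In case (a), the continuous equilibrium prices themselves have gap of order $h^{1/2}$ by (6) and (7). Even identical providers must quote unequal prices to reach the best order.

### 3.4 Mixed Equilibria and Accuracy

Randomized prices restore equilibrium and recover the continuous prediction.

**Theorem 4** (Mixed equilibria)**.** *A regular market has a mixed equilibrium for every sufficiently small $h$. Every such equilibrium satisfies*

$$\mathbb E\min\{1,|p-p^*|^2\}\le C\sqrt h,\qquad \big|\mathbb E\,U(x^h(p))-U(z)\big|\le Ch^{1/4}.$$

*Proof.* In equilibrium,

$$\mathbb E\,R_j^h(p)\ge\mathbb E\,R_j^h(p_j^*,p_{-j})\qquad\text{for every }j.\tag{11}$$

Summing over $j$ and using Lemma 6(a,c) gives

$$1\ge1+c\,\mathbb E\min\{1,|p-p^*|^2\}-C\sqrt h,$$

which is the first bound. On $N$, Lemma 7 gives $|x^h(p)-z|\le C(|p-p^*|+\sqrt h)$. The complement of $N$ has probability $O(\sqrt h)$, and $0\le U\le1$. The second bound follows by Cauchy–Schwarz. Appendix D proves existence. □

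Theorem 2 of Anonymous (2026) shows that raising one provider's $\alpha$ within $(\kappa,2\kappa)$ in (1) strictly lowers $U(z)$. By Theorem 4, for small $h$, every mixed equilibrium after this upgrade has lower expected accuracy than every mixed equilibrium before it.

## 4 SMALL CALL COUNTS

For symmetric duopolies, the obstruction can be stated without asymptotics.

**Proposition 5** (Symmetric duopoly)**.** *Let $m=2$ and $h=1$, and let $f$ be symmetric, concave and strictly increasing. In every pure equilibrium, provider $j$ sells $k_j\ge1$ calls at price $1/(2k_j)$, and*

$$f(k_j+2,k_j-1)\le f(k_j,k_j).$$

*For two copies of (1), this forces $k_j+\tau<4$. No pure equilibrium then exists if $\tau\ge3$.*

*Proof.* Let the competitor charge $\pi$, and put $K=\lfloor1/\pi\rfloor$. For an integer $0\le l\le K/2$, the price

$$q=\frac{1-l\pi}{K+1-l}<\pi$$

makes $(K+1-l,l)$ exactly affordable. An affordable allocation with more than $l$ competitor calls has at most $K$ calls in total. Its capability is at most $f(\lceil K/2\rceil,\lfloor K/2\rfloor)$.

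If $f(K+1-l,l)$ exceeds this value, the buyer takes at most $l$ competitor calls and at least one call from the deviator. Raising $q$ until the budget binds only removes alternatives. The deviator therefore earns at least $1-l\pi$.

The choice $l=\lfloor K/2\rfloor$ always qualifies. It earns at least $1/2$, and strictly more unless $1/\pi$ is an even integer. In equilibrium, both providers thus earn $1/2$ at prices $1/(2k_j)$. The choice $l=k_j-1$ must fail to qualify, which is the stated inequality.

For (1), writing $u=k+\tau$ gives

$$f(k+2,k-1)-f(k,k)=\frac{\alpha\tau(u-4)}{u(u+2)(u-1)}+\kappa\log\Big(1+\frac{u-2}{u^2}\Big).$$

This is positive for $u\ge4$. □

**A Worked Example.** Give both providers the parameters $\alpha=0.24$, $\kappa=0.2$, $\tau=1$ from Figure 1 of Anonymous (2026). The continuous equilibrium is already integral: each sells 11 calls at price $1/22=14/308$.

Suppose one provider charges $13/308$. The buyer can then afford 23 calls if at least 14 come from that provider, and cannot afford 24. Since

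$$f(14,9)-f(11,11)=0.2\log(150/144)>0,$$

the buyer chooses $(14,9)$. A 7% price cut raises the provider's revenue from $11/22$ to $13/22$, a gain of 9.1% of the budget.

## 5 RELATED WORK

**Inference Pricing.** The model, the continuous equilibrium and the deviation gap are due to Anonymous (2026). That paper also bounds the buyer's rounding loss and observes that best responses occur at affordability thresholds. We use both observations. Artola Velasco et al. (2026) prove pure equilibrium existence in a different game, in which providers choose from finitely many compute levels.

**Price Competition.** Babaioff et al. (2014) establish pure equilibria for single-item sellers facing a buyer without a budget, and Borodin et al. (2016) study the effect of adding a budget. Babaioff et al. (2015) give a multi-unit example with a quasilinear buyer and no pure equilibrium. Chaudhury et al. (2026a;b) prove nonexistence results for several budget-constrained buyers of divisible goods in bounded amounts. Our market has one buyer, unlimited supply, and a unique pure equilibrium when goods are divisible. Indivisibility alone removes that equilibrium, in every regular market and at every sufficiently fine scale.

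**Lattice Points and Proximity.** Classical proximity bounds for integer programs depend on subdeterminants of the constraint matrix (Cook et al., 1986; Hochbaum and Shanthikumar, 1990). Kocuk and Morán Ramírez (2025) study integrality gaps for convex sets. In our setting, the constraint is chosen strategically. The scale $h^{m/(m+1)}$ and the role of rational normal directions are familiar from lattice points near convex surfaces (Jarník, 1926; Bárány and Larman, 1998), and Lemma 7 is a standard flatness argument. The additional steps here show that a seller can direct the displacement in its own favor, and weigh that gain against the cost of moving its price.

## 6 DISCUSSION AND CONCLUSION

When calls are small, the continuous equilibrium predicts accuracy in the integer game, but no deterministic prices are stable. Any numerical search over price profiles faces a positive lower limit on its gap. For two identical providers, the leading term $1/(2\sqrt n)$ falls to 0.01 only at $n=2{,}500$ calls each. Acceptance thresholds should therefore depend on the number of calls. Our theorems do not determine the gaps in the capped empirical games of Anonymous (2026).

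For $m\ge3$ and almost every price direction, we have not found the exact exponent. Theorems 1 and 3 place it between $(m-1)/m$ and $m/(m+1)$. We also leave open the effects of positive serving costs and of budgets pooled across tasks.

## A ESTIMATES FOR THE CONTINUOUS GAME

**Lemma 6** (Revenue estimates)**.** *For a sufficiently small ball $N$, there is $\rho_1\in(0,\rho_0]$ such that the following hold for every $j$.*

*(a) For all $p_{-j}$, $R_j(p_j^*,p_{-j})\ge s_j+c\min\{1,|p_{-j}-p_{-j}^*|^2\}$.*

*(b) For $p\in N$,*
$$s_j-C|p-p^*|^2\le R_j(p)\le s_j+C|p_{-j}-p_{-j}^*|^2-c|p_j-p_j^*|^2.$$

*(c) If $|p_j-p_j^*|\le\rho_0$, then $|R_j^h(p)-R_j(p)|\le C\sqrt h$ for all $p_{-j}$.*

*(d) If $p\notin N$ and $|p_{-j}-p_{-j}^*|\le\rho_1$, then $R_j^h(p)\le s_j-c$.*

*Proof.* Write $x=x(p)$. The buyer's conditions are $f_l'(x_l)\le\mu p_l$, with equality when $x_l>0$. Hence $\mu R_l=H_l(x_l)$ and $\mu=\sum_lH_l(x_l)$.

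Regularity gives $M_l-H_l(t)\ge c\min\{1,(t-z_l)^2\}$ for all $t\ge0$. When $x$ is near $z$, the formula $p_l=f_l'(x_l)/\sum_iH_i(x_i)$ gives $|p-p^*|\le C|x-z|$. Consequently, for all $p$,

$$\mu^*-\mu(p)\ge c\min\{1,|p-p^*|^2\}.\tag{12}$$

(a) If $p_j=p_j^*$, then $f_j'(x_j)\le f_j'(z_j)-(\mu^*-\mu)p_j^*$. Since $f_j''$ is bounded on $[0,1/p_j^*]$, we get $x_j\ge z_j+c(\mu^*-\mu)$. Apply (12).

(b) The function $R_j=H_j(x_j)/\sum_lH_l(x_l)$ is $C^2$ and has zero gradient at $p^*$. Applying (a) to the competitors gives $R_j(q,p_{-j}^*)\le s_j-c|q-p_j^*|^2$ near $p_j^*$. Thus $\partial_{jj}R_j(p^*)<0$. Taylor's theorem and Young's inequality for the cross terms give both bounds on a small enough $N$.

(c) Rounding $x$ down loses at most $h\sum_lf_l'(0)$, so $f(x^h)\ge f(x)-Ch$. Optimality gives $\nabla f(x)\cdot(x^h-x)\le0$. Every $f_l$ is concave and $f_j$ is strongly concave on $[0,1/p_j]$. Hence $f(x^h)\le f(x)-c|x_j^h-x_j|^2$, and $|x_j^h-x_j|\le C\sqrt h$.

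(d) By (12), $\mu\le\mu^*-c$. For small $\rho_1$ and each $l\ne j$, this gives $f_l'(x_l)\le f_l'(z_l)-c$ and therefore $R_l(p)\ge s_l+c$. Apply (c) to these providers and use the budget constraint. □

## B INTEGER DEMAND

For $p\in N$, put $A=-\nabla^2f(x(p))$. For $y$ in a fixed bounded subset of $\mathbb R_+^m$ and $d=y-x(p)$,

$$f(y)=f(x(p))+\mu(p)(p\cdot y-1)-\beta_p(y),\qquad \beta_p(y)\asymp|d|^2,\qquad \beta_p(y)=\tfrac12d^\top Ad+O(|d|^3).\tag{13}$$

### B.1 Distance from Continuous Demand

We use two classical results.

- *Dirichlet's theorem* (Schmidt, 1980). For $t\in\mathbb R^n$ and $Q\ge1$, some integer $1\le b\le Q$ satisfies $\max_i\|bt_i\|\le Q^{-1/n}$.
- *The flatness theorem* (Kannan and Lovász, 1988). There is a constant $w_m$ with the following property. For every convex body $Z\subset\mathbb R^m$ containing no integer point, some nonzero $\xi\in\mathbb Z^m$ satisfies $\max_Z\xi\cdot x-\min_Z\xi\cdot x\le w_m$.

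**Lemma 7** (Displacement)**.** *For $p\in N$, we have $ch^{m/(m+1)}\le D_h(p)\le\sqrt h$ and $|x^h(p)-x(p)|\le CD_h(p)$.*

*Proof.* The upper bound on $D_h$ follows from $|\xi|\ge1$. Dirichlet's theorem, applied to the ratios $p_i/p_m$, gives $\xi\ne0$ with $|\xi|\le CQ$ and $\Delta_p(\xi)\le CQ^{-1/(m-1)}$. Taking $Q=h^{-(m-1)/(m+1)}$ proves the lower bound.

Fix $K>\max\{1,w_m\}$ and put $D=KD_h(p)\le1$. Consider the cylinder

$$Z=\{x(p)+u-t\,p/|p|:\ u\perp p,\ |u|\le D,\ 0\le t\le D^2\}.$$

For every nonzero integer vector $\xi$, the range of $\xi\cdot x$ on $Z$ has length

$$2D\Delta_p(\xi)+D^2|\xi\cdot p|/|p|\ \ge\ \max\{D\Delta_p(\xi),\,D^2|\xi|\}\ \ge\ Kh,$$

by (5). Thus $Z$ contains a point of $h\mathbb Z^m$. This point is positive and affordable, and by (13) it loses at most $CD^2$ in capability. The optimal lattice point loses no more. Applying (13) again gives $|x^h(p)-x(p)|^2\le CD^2$. □

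### B.2 Directing the Displacement

**Lemma 8** (Steering)**.** *For $p\in N$, every provider has $W_j(p)\ge R_j(p)-Ch$, and some provider has $W_j(p)\ge R_j(p)+cD_h(p)$.*

*Proof.* Suppose a lattice point $w$ near $x(p)$ satisfies $p'\cdot w=1$ at prices $p'$ near $p$. Put $d=x^h(p')-w$. Feasibility, $f(w+d)\ge f(w)$, and strong concavity imply

$$p'\cdot d\le0,\qquad c|d|^2\le\nabla f(w)\cdot d.\tag{14}$$

For the first claim, let $w$ be a lattice point nearest to $x(p)$. Change $p_j$ by $O(h)$ so that $p'\cdot w=1$. Then $\nabla f(w)=\mu(p)p'+O(h)$, and (14) gives $|d|\le Ch$. This proves the first claim.

For the second claim, we choose a direction favorable to one provider, make an allocation in that direction exactly affordable, and show that the buyer stays close to it.

*Choice of provider.* Let $\xi$ attain (5). After a change of sign, write $\xi=\lambda p+u$ with $\lambda\ge0$ and $u\perp p$. Define

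$$S=A^{-1}-\frac{A^{-1}pp^\top A^{-1}}{p^\top A^{-1}p}.$$

This symmetric matrix has kernel $\mathbb Rp$ and is uniformly positive definite on $p^\perp$. Hence all its diagonal entries are at least $c$, and $|Su|\ge c|u|$. Since $p\cdot Su=0$ and $p$ is positive, some $j$ satisfies $(Su)_j\ge c|u|$. Fix this provider.

*Choice of price.* We will fix a large $L\ge1$ and a small $\delta\in(0,1]$. The constants below are independent of both. With $e_j$ the $j$th coordinate vector, put

$$t=\delta D_h(p),\qquad \tilde p=p-Lhe_j,\qquad r=|u|+\lambda Lh,\qquad g=\frac{u+\lambda Lhe_j}{r},\qquad v=Sg.$$

Then

$$\xi=\lambda\tilde p+rg,\qquad |g|\le1,\qquad v_j\ge c,\qquad p\cdot v=0.$$

By Lemma 7, for small $h$ we have $Lh\le t$, $Lt\le1$ and $t^2\le h$.

Let $w$ be a lattice point nearest to $x(\tilde p)+tv$. Then $\tilde p\cdot w=1+O(h)$. Change the $j$th coordinate of $\tilde p$ by $O(h)$ to obtain $p'$ with $p'\cdot w=1$. The profile $p'$ is a unilateral deviation from $p$.

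*The buyer's response.* We have $Av=g-\gamma p$ for a bounded scalar $\gamma$. Expanding about $x(\tilde p)$ gives

$$\nabla f(w)=\mu'p'-tg+O(h),\qquad \mu'=\mu(\tilde p)+t\gamma\ge c,$$

because the errors have orders $h$, $t^2$ and $tLh$. Substituting in (14) yields

$$c|d|^2+\mu'|p'\cdot d|\le-t\,g\cdot d+Ch|d|.\tag{15}$$

It follows that $|d|\le Ct$ and $|\tilde p\cdot d|\le Ct^2$. Using $Lh\le t$ and (5),

$$|\xi\cdot d|\le C\lambda t^2+Crt\le C|\xi|t^2+C|u|t\le C\delta h.$$

Since $\xi\cdot d\in h\mathbb Z$, choosing $\delta$ small forces $\xi\cdot d=0$. The buyer therefore stays in the layer containing $w$. Using $p'\cdot d\le0$ and $|p'-\tilde p|\le Ch$, we obtain

$$-g\cdot d=\frac\lambda r\,\tilde p\cdot d\le\frac\lambda r\,Ch|d|\le\frac CL|d|.$$

Now (15) improves to $|d|\le C(t/L+h)$. Therefore

$$R_j^h(p')\ge R_j(p)+ct-Ct/L-CLh.$$

Fix $L$ large. Since $h/t\to0$ uniformly on $N$, the second claim follows. □

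## C PROOFS FOR TWO PROVIDERS

### C.1 Undercutting a Rational Price Ratio

For $m=2$, write $\Gamma(p)=\sum_l|f_l''(x_l(p))|/p_l^2$.

**Lemma 9** (Rational ratios)**.** *If $p=\pi(a,b)\in N$ with positive integers $a,b$, then both providers satisfy*

$$W_j(p)\ge R_j(p)+\sqrt{2\mu(p)\pi h/\Gamma(p)}-Ch.$$

*Proof.* Take $j=1$; the other case is symmetric. Put $T=\sqrt{2\mu\pi h/\Gamma}-C_1h$ for a constant $C_1$ chosen below. If $T\le0$, Lemma 8 suffices.

Otherwise, round both coordinates of $x(p)+T(1/p_1,-1/p_2)$ strictly upward to obtain a lattice point $w$. Then $p\cdot w>1$. Since $T\le C\sqrt h$, (13) gives $\sqrt{2\beta_p(w)}\le\sqrt\Gamma\,(T+Ch)$, with $C$ independent of $C_1$. Choosing $C_1>C$ ensures $\beta_p(w)<\mu\pi h$.

Provider 1 charges the price $q<p_1$ at which $w$ is exactly affordable. Any affordable lattice point $y$ with $y_2>w_2$ has $y_1<w_1$. Therefore

$$p\cdot(y-w)<q(y_1-w_1)+p_2(y_2-w_2)\le0.$$

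The left side lies in $\pi h\mathbb Z$, so it is at most $-\pi h$. By (13), $f(w)-f(y)\ge\mu\pi h-\beta_p(w)>0$.

The buyer thus purchases at most $w_2$ from provider 2, and it leaves less than $qh$ unspent. Provider 1 earns at least $1-p_2w_2-qh\ge R_1(p)+T-Ch$. □

### C.2 The Constant for Identical Providers

For $f_1=f_2$, we have $p_j^*=1/(2z_1)$. The condition $H_j'(z_j)=0$ gives $|f_j''(z_j)|=\mu^*p_j^*/z_j$, so $\Gamma(p^*)=4\mu^*$. Put

$$T_0=\sqrt{2\mu^*p_1^*h/\Gamma(p^*)}=\tfrac12\sqrt{h/z_1}.$$

By Theorem 1, profiles with gap $O(\sqrt h)$ converge to $p^*$. At such a profile, either provider can match its competitor's price, where its continuous revenue is $1/2$. Lemma 9 with $a=b=1$ gives $W_j\ge1/2+(1-o(1))T_0$. Equation (4) proves $\varepsilon(h)\ge(1-o(1))T_0$.

Conversely, let both providers charge $\pi=1/(2h\lceil z_1/h\rceil)$. Continuous demand is then a lattice point, and each provider earns $1/2$. By Lemma 6(b–d), a profitable deviation $p'=(q,\pi)$ satisfies $q=p_1^*+O(h^{1/4})$ and $R_1(p')\le1/2+Ch^2$.

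Round $x_2(p')$ down and buy as many calls as possible from provider 1. The resulting point is within $Ch$ of $x(p')$ and leaves less than $qh$ unspent. For $d=x^h(p')-x(p')$, (13) therefore gives

$$\beta_{p'}(x^h(p'))+\mu(p')\,|p'\cdot d|\le\mu(p')qh+Ch^2.$$

Thus $p'\cdot d=O(h)$ and $|d|=O(\sqrt h)$, so $\beta_{p'}(x^h(p'))=\frac12\Gamma(p')(qd_1)^2+o(h)$. It follows that $qd_1\le(1+o(1))T_0$. The deviation gains at most $qd_1+Ch^2$, which completes Theorem 2(a).

### C.3 Continued Fractions

Let $\theta$ be irrational. For large $k$, its convergents satisfy

$$\frac1{2b_{k+1}}<\|b_k\theta\|=|b_k\theta-a_k|<\frac1{b_{k+1}},$$

and $\|b\theta\|\ge\|b_k\theta\|$ for $1\le b<b_{k+1}$ (Schmidt, 1980). The numbers

$$t_k=\frac{\|b_k\theta\|^4}{b_k^3}\asymp b_{k+1}^{-4}b_k^{-3}$$

decrease to zero. We claim that

$$b_{k+1}/2\le b(h)\le b_{k+1}\qquad(t_{k+1}\le h<t_k).\tag{16}$$

The upper bound is immediate. For $b\le b_k$, we have $\|b\theta\|^4/b^3\ge t_k>h$. For $b_k<b<b_{k+1}/2$, any fraction $a/b\ne a_k/b_k$ satisfies

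$$\Big|\frac ab-\frac{a_k}{b_k}\Big|\ge\frac1{bb_k}>2\Big|\theta-\frac{a_k}{b_k}\Big|.$$

Hence $|\theta-a/b|\ge|\theta-a_k/b_k|$ for every integer $a$, and again $\|b\theta\|^4/b^3\ge t_k$. This proves (16).

Bounded partial quotients give $b_{k+1}\asymp b_k$, so $b(h)\asymp h^{-1/7}$. With (9), this proves Theorem 2(b).

In general, (16) shows that the extreme values of $\log b(h)/\log(1/h)$ on $[t_{k+1},t_k)$ are, up to $o(1)$,

$$\frac{\log b_{k+1}}{4\log b_{k+2}+3\log b_{k+1}}\qquad\text{and}\qquad\frac{\log b_{k+1}}{4\log b_{k+1}+3\log b_k}.$$

The limit inferior is therefore $1/(4\omega-1)$, and the limit superior is $(\omega-1)/(4\omega-1)$. Neither changes when $b(h)$ is replaced by $b(ch)$ or $b(Ch)$. Substituting in (9) proves (10).

## D EXISTENCE OF MIXED EQUILIBRIA

We use the following result of Reny (1999, Proposition 5.1 and Corollary 5.2). A game with compact metric strategy sets and bounded Borel payoffs has a mixed equilibrium if its payoff sum is upper semicontinuous and its mixed extension is payoff secure. Payoff security means that, at every profile and for every $\eta>0$, each player has a strategy that earns at least its current payoff minus $\eta$ against all sufficiently close strategies of the others.

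Restrict provider $j$ to $[p_j^*-2\rho_0,\,p_j^*+2\rho_0]$. Subtract from its revenue a continuous nonnegative penalty in $p_j$ that vanishes for $|p_j-p_j^*|\le\rho_0$ and equals 2 at the left endpoint. Only finitely many allocations are ever affordable in this auxiliary game.

**Upper Semicontinuity.** If the chosen allocation leaves money unspent, it remains chosen at all nearby prices. Otherwise total revenue is at its maximum value of one. The payoff sum is upper semicontinuous in both cases.

**Payoff Security.** Given a mixed profile, choose a price $q$ that earns provider $j$ at least its current payoff. We may exclude the left endpoint, which is worse than $p_j^*$. For fixed $p_{-j}$, a sufficiently small reduction in $q$ does not change the affordable set. By dominated convergence, the expected payoff is left-continuous at $q$.

For each allocation $y$ with $y_j>0$, the events $\{q'y_j+p_{-j}\cdot y_{-j}=1\}$ are disjoint for distinct $q'$. We can therefore choose $q'<q$ arbitrarily close to $q$ such that all these events are null. Outside them, $R_j^h(q',\cdot)$ is either zero or locally constant, and so is lower semicontinuous. The portmanteau theorem gives payoff security.

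**Removing the Restriction.** The auxiliary game thus has a mixed equilibrium. Since the penalty is nonnegative and vanishes at $p_j^*$, this equilibrium satisfies (11). It also gives provider $j$ a payoff of at least $s_j-C\sqrt h$. The argument following (11) shows that $|p_{-j}-p_{-j}^*|>\rho_1$ has probability $O(\sqrt h)$.

By Lemma 6(d), every positive price with $|q-p_j^*|>\rho_0$ earns expected revenue at most $s_j-c+C\sqrt h$. For small $h$, such prices have probability zero and are not profitable deviations. All other prices are available and unpenalized in the auxiliary game. The profile is therefore a mixed equilibrium of the original game, which completes the proof of Theorem 4. □
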